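# Smoothed Polynomial-Time Parameter Recovery from One Input and One Output for High-Order LFT Systems in Input Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether parameters that enter a linear system through a linear fractional transformation (LFT) can be computed from interpolation data in polynomial time, when only one input and one output are accessible. The problem is NP-hard in the worst case. It is shown to be tractable, in the sense of smoothed analysis, for plants of high order.

Let the known part of the plant have $n$ states and fewer than $m$ parameter channels on each side. Let its nominal matrices have norm at most $M$ and be in input normal form, which every stable transfer function matrix admits, or more generally be dissipative and lightly damped. Perturb them by Gaussian matrices of norm about $\sigma$. If $n$ exceeds a fixed, large power of $mM/\sigma$, then any fixed parameter matrix of norm at most $M$ is, with high probability, determined by $O(m^4\log^3 n)$ values of the transfer function, at complex points computed from the known matrices. An iteration started at zero converges to it geometrically and tolerates inverse polynomial errors in the data. The method does not use the nominal matrices, and needs no rank, excitation or small gain condition.

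**Index Terms.** Linear fractional transformation, parameter recovery, random matrix, smoothed analysis, tangential interpolation.

## I. Introduction

Values of a transfer function matrix (TFM) along prescribed directions can be read from steady state responses [2], [3]. They are therefore natural data for estimating physical parameters. The step from these data to the parameters is nonconvex, even if the whole TFM is known. Several methods address this step [4]–[6], but they carry no general guarantee of finding the true parameters in polynomial time.

Zhou and Li [1] pose the problem for arbitrary LFT structures. They rewrite it as a rank constrained linear equation, propose an iteration, and leave its convergence open. They also give recoverability tests, which are not used here. Those tests do not involve the matrix from state to output, so they cannot be sufficient as stated. For example, $\dot x=(\theta-1)x+u$, $y=0$ passes the second test of [1, Corollary 1].

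Existing guarantees are mainly of three kinds.

- Recovery reduces to linear algebra under rank conditions that expose the internal signals [3], [7], [8].
- For identifiable analytic models, a small number of generic measurements gives uniqueness [9], [10]. This does not provide an efficient algorithm.
- Global convergence can be obtained by searching a covering of the parameter set [11]. The covering is exponentially large in the number of parameters.

This paper treats the case of least access: one input, one output, and any number of internal channels. Since the worst case is intractable, it adopts the smoothed model of Spielman and Teng [12]. An adversary chooses a nominal plant and the parameters, the known matrices are slightly perturbed, and the algorithm sees only the perturbed plant. For dissipative, lightly damped nominal realizations of sufficiently high order, Theorem 2 gives a globally convergent polynomial-time method. No such guarantee seems to have been available for this setting. Smoothed analysis is also used in [13], for Hamiltonian learning, where the unknown coefficients themselves are perturbed.

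The mechanism is as follows. Just outside the spectrum of the perturbed state matrix, the known TFM is a smooth function plus a fluctuation of size about $n^{-1/2}$. This fluctuation varies so quickly that nearby points probe every matrix direction. The data then reveal second derivatives of the closed loop with respect to the known TFM. One block of these derivatives is the matrix that would be measured if all internal channels were accessible.

Several ingredients come from elsewhere. The boundary of the perturbed spectrum is described in [14], [15], and two-resolvent formulas of the kind used below appear in [16]. The quantitative control of the spectrum rests on [17]. Combining data linearly so as to isolate a chosen quantity follows Backus and Gilbert [18]. The bound on the weights uses the small-ball method [19], and the iteration is a defect correction [20].

The required order is a very large power of $mM/\sigma$. The main theorem is therefore a statement about complexity, and not a practical estimate of how many states are needed.

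Section II states the model. Section III gives a deterministic recoverability condition. Sections IV and V contain the algorithm, the main theorem and its robustness. Section VI shows that the unperturbed problem is hard, and Section VII concludes. Proofs are in Appendix I and design constants in Appendix II.

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The superscripts $T$, $*$ and $\dagger$ denote transpose, adjoint and pseudo-inverse. The letter $c$ denotes a positive absolute constant that may change between occurrences. Constants in $O(\cdot)$ are absolute. Running time counts exact arithmetic operations and comparisons.

## II. Problem Formulation and Preliminaries

Consider the real system

$$
\dot x=Ax+B\begin{bmatrix}v\\u\end{bmatrix},\qquad
\begin{bmatrix}z\\y\end{bmatrix}=Cx+D\begin{bmatrix}v\\u\end{bmatrix},\qquad
v=P(\theta)z, \tag{1}
$$

where $x\in\mathbb R^n$ and $P(\theta)=P_0+\sum_{i=1}^{m_\theta}\theta_iP_i\in\mathbb R^{m_v\times m_z}$. This is the model of [1]. Everything except $\theta$ is known.

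The matrix $\Psi=[\mathrm{vec}P_1\ \cdots\ \mathrm{vec}P_{m_\theta}]$ is assumed to have full column rank, as recovery plainly requires. The structure is otherwise arbitrary. The signals $u$ and $y$ are scalar, since further inputs and outputs can be ignored. Put $m=1+\max\{m_v,m_z\}$.

Partition the known TFM as

$$
G(s)=D+C(sI-A)^{-1}B=\begin{bmatrix}G_{zv}&G_{zu}\\G_{yv}&G_{yu}\end{bmatrix}.
$$

The transfer function from $u$ to $y$ is

$$
H(s,\theta)=G_{yu}+G_{yv}\,[I-P(\theta)G_{zv}]^{-1}P(\theta)\,G_{zu}.
$$

The right tangential interpolation matrix (RTIM) at a pair $(\Xi,\Pi)$ is $\Gamma=C(\theta)X+D(\theta)\Pi$, where $A(\theta)X+B(\theta)\Pi=X\Xi$ and $A(\theta),\dots,D(\theta)$ are the closed loop matrices [1]. It is defined when the loop is well-posed and $A(\theta)$ shares no eigenvalue with $\Xi$. For distinct points $s_1,\dots,s_N$ in the upper half plane, take

$$
\Xi=\mathrm{diag}\left\{\begin{bmatrix}\mathrm{Re}\,s_k&\mathrm{Im}\,s_k\\-\mathrm{Im}\,s_k&\mathrm{Re}\,s_k\end{bmatrix}\right\}_{k=1}^N,\qquad \Pi=[1\ \ 0\ \cdots\ 1\ \ 0]. \tag{2}
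$$

Then $\Gamma$ lists the real and imaginary parts of the numbers $\gamma_k=H(s_k,\theta)$.

**Assumption 1.** Let $M\ge1$ and $0<\sigma\le1$. The real nominal matrices $\bar A,\bar B,\bar C,\bar D$ have norm at most $M$, and

$$
\bar A+\bar A^T\preceq0,\qquad -\frac1n\,\mathrm{tr}\,\bar A\le\frac{\sigma^2}{200M}. \tag{3}
$$

Thus the realization is dissipative, and the mean decay rate of its poles is small.

Every stable TFM $\bar G$ of sufficiently large degree has such a realization. Take its input normal form, in which $\bar A+\bar A^T+\bar B\bar B^T=0$, and choose the time unit so that $\|\bar A\|=1$. Then $\|\bar B\|^2\le2$ and $-\mathrm{tr}\,\bar A\le m$. The observability Gramian $W_o$ has norm at most $\|\bar G\|_\infty^2$, and $\bar C^T\bar C=-\bar A^TW_o-W_o\bar A$. Hence Assumption 1 holds with

$$
M\ge\sqrt2\max\{1,\|\bar G\|_\infty\},\qquad n\ge200mM/\sigma^2. \tag{4}
$$

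**Assumption 2.** With $\tau=\sigma/\sqrt n$,

$$
A=\bar A+\tau\Delta_A,\quad B=\bar B+\tau\Delta_B,\quad C=\bar C+\tau\Delta_C,\quad D=\bar D+\frac{\sigma}{\sqrt m}\Delta_D,
$$

where all entries of $\Delta_A,\Delta_B,\Delta_C,\Delta_D$ are independent real standard Gaussian variables.

Each perturbation has norm of order $\sigma$, and the perturbed $A$ may be unstable. Replacing $A$ by $A-aI$ for a known real $a$ only translates $s$, so all results also hold after such a shift. With $a=3\sigma$ the shifted matrix is stable with high probability.

**Problem.** Given $A,B,C,D$, $M$ and $\sigma$, but not the nominal matrices, choose $(\Xi,\Pi)$ and compute $\theta$ from the resulting RTIM in polynomial time.

Three known results are needed.

**Lemma 1** ([17, Theorem 2.10]). Let $X=X_0+\sum_ig_iX_i$, with Hermitian $d\times d$ matrices $X_i$ and independent standard Gaussians $g_i$. Let $X_{\rm free}$ be obtained by replacing the $g_i$ by free semicircular variables. Put $\varsigma^2=\|\sum_{i\ge1}X_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. For $u\ge0$, with probability at least $1-e^{-u^2}$, every eigenvalue of $X$ lies within

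$$
c\{(v\varsigma)^{1/2}(\log d)^{3/4}+vu\}
$$

of the spectrum of $X_{\rm free}$.

**Lemma 2** ([21]). If $f$ is a complex valued polynomial of degree at most two in Gaussian variables, then $\Pr\{|f|<u\,(\mathbb E|f|^2)^{1/2}\}\le c\sqrt u$ for all $u>0$.

**Lemma 3.** Let $\xi_1,\dots,\xi_N$ be independent random vectors, and let $f(\xi,a)$ be a real polynomial of degree at most two in $a\in\mathbb R^\nu$. For $\alpha>0$, with probability at least $1-e^{-2N\alpha^2}$, every $a$ satisfies

$$
\frac1N\#\{k:f(\xi_k,a)<0\}\le\max_k\Pr\{f(\xi_k,a)<0\}+c\sqrt{\nu/N}+\alpha .
$$

Indeed, the sets $\{f(\cdot,a)<0\}$ have Vapnik–Chervonenkis dimension $O(\nu)$ [22]. The lemma then follows from symmetrization, chaining and the bounded differences inequality [23], none of which needs identical distributions.

## III. Recoverability of the Parameter Vector

This section is deterministic. Fix distinct points $s_1,\dots,s_N$ that are not eigenvalues of $A$, and call one of them $s_\circ$. The change of variables

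$$
\Phi_\theta=[I-P(\theta)G_{zv}(s_\circ)]^{-1}P(\theta),\qquad
P(\theta)=[I+\Phi_\theta G_{zv}(s_\circ)]^{-1}\Phi_\theta \tag{5}
$$

reduces recovery to finding $\Phi_\theta$. For a complex matrix $Z$ partitioned like $G$, define

$$
h(Z,\Phi)=Z_{yu}+Z_{yv}\,[I-\Phi(Z_{zv}-G_{zv}(s_\circ))]^{-1}\Phi\,Z_{zu}. \tag{6}
$$

Substitution gives $\gamma_k=h(G(s_k),\Phi_\theta)$. At $Z=G(s_\circ)$, the mixed second derivative of $h$ with respect to $Z_{yv}$ and $Z_{zu}$ equals $\Phi$. The next definition describes a difference formula for this derivative.

**Definition 1.** Let $\mathcal P_r$ be the space of complex polynomials $Q(s,Z)$ of degree at most $r$ in $s$ and at most two in the entries of $Z$. Let $\partial Q(s)$ be the $m_v\times m_z$ matrix whose $(i,j)$ entry is the coefficient of $Z_{yv,i}Z_{zu,j}$. Matrices $W_1,\dots,W_N$ are *weights of degree $r$ at $s_\circ$* if

$$
\sum_{k=1}^NW_k\,Q(s_k,G(s_k))=\partial Q(s_\circ)\qquad\text{for all }Q\in\mathcal P_r. \tag{7}
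$$

Their *size* is $L=\sum_k\|W_k\|$.

Equation (7) is a linear system that involves only known quantities.

**Theorem 1.** Let $W_k$ be weights of degree $r$ and size $L$. Suppose that $\rho,\epsilon>0$ and $\kappa,\beta\ge1$, and that $F$ is a matrix function analytic on the closed disc $|s-s_\circ|\le2\rho$. Assume that:

1. $|s_k-s_\circ|\le\rho$ and $\|G(s_k)-F(s_k)\|\le\epsilon$ for all $k$;
2. $\|G(s_\circ)\|\le\beta$, and $\|F(s)-G(s_\circ)\|\le1/(16\kappa)$ on the disc;
3. $34\beta^2\kappa L\,[\,2(16\kappa\epsilon)^3+13\cdot2^{-r}\,]+32\kappa^2\epsilon\le1$.

Then the map

$$
\mathcal E(\Phi)=\sum_kW_k\,h(G(s_k),\Phi)-\Phi
$$

has Lipschitz constant at most $1/2$ on the ball $\|\Phi\|\le2\kappa$. In particular, distinct parameter vectors with $\|\Phi_\theta\|\le2\kappa$ give distinct data.

The proof is in Appendix I. The theorem says that a fixed linear combination of scalar data equals the internal matrix $\Phi_\theta$, up to a contraction. None of its hypotheses involves $\theta$.

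The difficulty is to satisfy the hypotheses together. The values $G(s_k)$ must stay within $\epsilon$ of an analytic curve, yet scatter enough to admit weights of size much less than $\epsilon^{-3}$. The design below achieves $\epsilon\approx n^{-1/2}$ and $L\approx n$, up to small powers of $n$.

## IV. Parameter Recovery from RTIM

The numbers $r,N,x_0,\rho,d_x,d_y,t$ used below are listed in Appendix II. They depend only on $n,m,M,\sigma$.

**S1)** Form the grid of points whose real parts are $x_0+id_x\le3$ and whose imaginary parts are $x_0+jd_y\le2M$, for integers $i,j\ge0$. Scan each horizontal row from right to left. Mark the first point, if there is one, at which

$$
\tau^2\|(sI-A)^{-1}\|_F^2\ge1/t .
$$

**S2)** Tile the first quadrant by squares of side $\rho/2$. Choose $N$ marked points $s_1,\dots,s_N$ in one square.

**S3)** For each choice of $s_\circ$ among these points, compute the solution of (7) of least Frobenius norm, if a solution exists. Keep the choice with the smallest size $L$.

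**S4)** Obtain the RTIM at the pair (2), and hence values $\hat\gamma_k$. Starting from $\Phi^{[0]}=0$, iterate

$$
\Phi^{[j+1]}=\Phi^{[j]}+\sum_kW_k\big[\hat\gamma_k-h(G(s_k),\Phi^{[j]})\big]. \tag{8}
$$

**S5)** Return $P^{[j]}=[I+\Phi^{[j]}G_{zv}(s_\circ)]^{-1}\Phi^{[j]}$ and $\theta^{[j]}=\Psi^\dagger\,\mathrm{vec}(\mathrm{Re}\,P^{[j]}-P_0)$.

Choices and ties are settled by a fixed ordering of the grid. If a step cannot be carried out, the procedure reports failure.

**Theorem 2.** There are absolute constants $c_1,c_2$ with the following property. Let Assumptions 1 and 2 hold, and let

$$
n\ge(c_2mM/\sigma)^{c_1}. \tag{9}
$$

Fix any $\theta$ with $\|P(\theta)\|\le M$, independently of the perturbation. With probability at least $1-6n^{-1/c_1}$:

1. Steps S1–S3 succeed in $O(n^4)$ operations and select $N=O(m^4\log^3n)$ points.
2. The RTIM at (2) is defined, and no other vector in $\mathbb R^{m_\theta}$ has the same RTIM.
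3. With exact data, $\|P^{[j]}-P(\theta)\|\le n^22^{-j}$ for all $j\ge2\log_2n$. Each iteration takes $O(Nm^3)$ operations.

The proof is in Appendix I. By (4), the theorem covers every stable nominal TFM of sufficiently high degree, written in input normal form. The closed loop need not be stable, and $\theta$ need not be identifiable for the nominal plant.

Some lower bound on the order is unavoidable. A proper scalar transfer function of degree $n$ has $2n+1$ coefficients, so recovery on an open parameter set requires $2n+1\ge m_\theta$. For non-repeated parameters one has $m\le m_\theta+1$. For fixed $M$ and $\sigma$, condition (9) is then polynomial in this necessary bound.

The special points are not needed if enough exact data are given elsewhere.

**Corollary 1.** On the event of Theorem 2, $P(\theta)$ can be computed to accuracy $\varepsilon$ in time polynomial in $n$ and $\log(1/\varepsilon)$, from any $2n+1$ exact Hermite interpolation conditions on $H(\cdot,\theta)$. These may be values on the imaginary axis, or consecutive derivatives at a single point.

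Indeed, such conditions determine a rational function of degree at most $n$ through a linear system. The values $\gamma_k$ can then be evaluated. In this smoothed setting, the corollary solves the problem of converting a black-box model into a structured one [4]–[6].

## V. Robustness of the Recovery Procedure

The method does not depend on exponentially accurate data. The perturbation of $D$ can also be dropped when the nominal loop has bounded gain. This matters for models in which $D_{zv}=0$ by construction.

**Theorem 3.** Let $|\hat\gamma_k-\gamma_k|\le\eta$ for all $k$.

1. On the event of Theorem 2,

$$
\|P^{[j]}-P(\theta)\|\le n^2(2^{-j}+\eta)\qquad\text{whenever}\quad 2^{-j}+\eta\le n^{-2}. \tag{10}
$$

2. Let Assumptions 1 and 2 and condition (9) hold, except that $D=\bar D$. Let $\bar G$ be the nominal TFM. With probability at least $1-6n^{-1/c_1}$, the bound (10) holds simultaneously for all $\theta$ satisfying

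$$
\|P(\theta)\|\le M,\qquad \sup_{\mathrm{Re}\,s>0}\big\|[I-P(\theta)\bar G_{zv}(s)]^{-1}\big\|\le M .
$$

The proof is in Appendix I. The errors may be chosen adversarially after the plant has been perturbed.

## VI. An Example

A standard encoding shows that the random perturbation cannot simply be omitted from Theorem 2.

Let $E\theta=b$ be a system of $l$ equations in $d$ unknowns, with bounded integer coefficients. Take

$$
P(\theta)=\mathrm{diag}\{\theta_1,\dots,\theta_d,\theta_1,\dots,\theta_d\},\qquad z_i=u,\quad z_{d+i}=v_i\quad(1\le i\le d).
$$

Then $v_i=\theta_iu$ and $v_{d+i}=\theta_i^2u$. Feed suitable linear combinations of $v$ and $u$ into undamped oscillators and add their outputs. This gives

$$
H(s,\theta)=\sum_{i=1}^d\frac{(\theta_i-\theta_i^2)\,s}{s^2+i^2}+\sum_{j=1}^l\frac{(E\theta-b)_j\,s}{s^2+(d+j)^2}.
$$

The state matrix is skew-symmetric, so (3) holds, and $M$ is polynomial in $d+l$. For any fixed $\sigma$, adding polynomially many decoupled integrators also gives (9).

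Now $H(\cdot,\theta)\equiv0$ exactly when $\theta\in\{0,1\}^d$ and $E\theta=b$. A NAND gate with binary inputs $a_1,a_2$ and output $a_3$ is expressed by $a_1+a_2+2a_3-w=2$, with a uniquely determined binary slack $w$. Circuit satisfiability is therefore encoded without changing the number of solutions.

It follows that deciding consistency with a given transfer function is NP-hard in this class. By [24], a polynomial-time method that finds $\theta$ within $1/3$ whenever it is unique would imply $\mathrm{NP}=\mathrm{RP}$.

After the known matrices are perturbed, Theorem 2 recovers $\theta$ with high probability. There is no conflict. The perturbed response carries information about the internal signals, and the reduction has no way to generate that response.

## VII. Concluding Remarks

For Gaussian perturbations of dissipative, lightly damped LFT realizations of sufficiently high order, one input and one output suffice, with high probability, for global, robust and polynomial-time parameter recovery. The useful interpolation points lie near the edge of the spectrum of the known state matrix.

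Three questions remain open:

- reducing the exponent in (9) to a practical value;
- treating nominal realizations that violate (3), since Gaussian smoothing depends on the state coordinates;
- treating perturbations that preserve a sparsity pattern of the known matrices.

## Appendix I: Proofs of the Technical Results

### Proof of Theorem 1

Fix a complex $\Phi$ with $\|\Phi\|\le4\kappa$. On the ball $\|Z-G(s_\circ)\|\le1/(8\kappa)$, the inverse in (6) has norm at most 2 and $\|Z\|\le2\beta$. Hence $h(\cdot,\Phi)$ is analytic there, with modulus at most $h_0=34\beta^2\kappa$.

For $s$ in the disc, this ball contains the ball of radius $1/(16\kappa)$ about $F(s)$. By Cauchy's estimate, the homogeneous term of degree $j$ in the Taylor series of $h(\cdot,\Phi)$ at $F(s)$ is bounded by

$$
h_0\,(16\kappa\|Z-F(s)\|)^j .
$$

Let $T(s,Z)$ be the sum of the terms with $j\le2$. It is analytic in $s$. Hypothesis 3 gives $16\kappa\epsilon\le1/2$, so

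$$
|h(G(s_k),\Phi)-T(s_k,G(s_k))|\le2h_0(16\kappa\epsilon)^3. \tag{A1}
$$

Throughout the disc, $\|G(s_k)-F(s)\|\le3/(16\kappa)$, and thus $|T(s,G(s_k))|\le13h_0$. Let $Q\in\mathcal P_r$ be the Taylor polynomial of $T$ of degree $r$ in $s$ about $s_\circ$. Since $|s_k-s_\circ|\le\rho$,

$$
|T(s_k,G(s_k))-Q(s_k,G(s_k))|\le13h_02^{-r}. \tag{A2}
$$

Differentiating (6) gives

$$
\partial Q(s_\circ)=[I-\Phi(F_{zv}(s_\circ)-G_{zv}(s_\circ))]^{-1}\Phi,
$$

which is within $32\kappa^2\epsilon$ of $\Phi$.

Combining this with (7), (A1), (A2) and hypothesis 3 shows that $\|\mathcal E(\Phi)\|\le1$ for $\|\Phi\|\le4\kappa$. The map $\mathcal E$ is analytic. By Cauchy's estimate, its derivative has norm at most $1/(2\kappa)\le1/2$ for $\|\Phi\|\le2\kappa$. Hence $\Phi\mapsto\Phi+\mathcal E(\Phi)$ is injective on that ball. The last claim follows from (5) and the rank of $\Psi$. ◇

### Two auxiliary lemmas

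Put $\Lambda=n^{1/c_1}$. For $c_2$ large enough in terms of $c_1$, condition (9) makes each of $2,m,M,1/\sigma,\log n$ at most $\Lambda$. Every design quantity in Appendix II then lies between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$.

The exponents hidden in $\Lambda^{O(1)}$ never depend on $c_1$. Thus $c_1$ can be chosen so that each of the finitely many expressions $\Lambda^{O(1)}n^{-1/4}$ below is as small as required. The constant $c_2$ is chosen afterwards.

Define

$$
R(s)=(sI-A)^{-1},\qquad \bar R(s)=(sI-\bar A)^{-1},\qquad F(s)=D+\bar C\bar R(s)\bar B,
$$

$$
\mathcal K(s,s')=\tau^2\,\mathrm{tr}\,R(s')^*R(s),\qquad q(s,s')=\tau^2\,\mathrm{tr}\,\bar R(s')^*\bar R(s),\qquad q(s)=q(s,s).
$$

Dissipativity gives $\|\bar R(s)\|\le1/\mathrm{Re}\,s$ for $\mathrm{Re}\,s>0$. Let $\mathcal S$ consist of those grid points and their conjugates at which $q(s)\le1-t/4$. This set is deterministic and has at most $\Lambda^{O(1)}$ elements.

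**Lemma 4.** With probability at least $1-2/\Lambda$, all $s,s'\in\mathcal S$ satisfy

$$
\|R(s)\|\le\Lambda^{O(1)},\qquad\Big|\mathcal K(s,s')-\frac{q(s,s')}{1-q(s,s')}\Big|\le1, \tag{A3}
$$

$$
\|G(s)-F(s)\|\le\Lambda^{O(1)}n^{-1/2}. \tag{A4}
$$

*Proof. (a) Resolvent bound.* Fix $s\in\mathcal S$. Apply Lemma 1 to

$$
X=\begin{bmatrix}0&sI-A\\(sI-A)^*&0\end{bmatrix},
$$

for which $\varsigma=\sigma$ and $v=\sqrt2\,\tau$.

Realize the semicircular variables as $\ell_{ij}+\ell_{ij}^*$, where the $\ell_{ij}$ are the creation operators on the full Fock space. They are isometries with mutually orthogonal ranges. The upper right block of $X_{\rm free}$ is $sI-\bar A-U-V$, where

$$
U=\tau\sum_{i,j}e_ie_j^T\otimes\ell_{ij},\qquad V=\tau\sum_{i,j}e_ie_j^T\otimes\ell_{ij}^* .
$$

For every $n\times n$ matrix $Y$,

$$
U^*YU=VYV^*=\tau^2(\mathrm{tr}\,Y)I,\qquad VYU=\tau^2Y^T.
$$

Consequently $\|\bar RU\|=\|V\bar R\|=\sqrt{q(s)}\le1-t/8$, and

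$$
sI-\bar A-U-V=(I-V\bar R)(sI-\bar A)(I-\bar RU)-\tau^2\bar R^T .
$$

The product on the right has an inverse of norm at most $64/(t^2x_0)$. So the spectrum of $X_{\rm free}$ is at distance at least $t^2x_0/64-\tau^2/x_0$ from zero.

Take $u=n^{1/4}$ in Lemma 1 and put $\omega=t^2x_0/200$. Outside an event of probability at most $|\mathcal S|e^{-\sqrt n}$,

$$
\mu:=\min_{s\in\mathcal S}\sigma_{\min}(sI-A)>2\omega .
$$

*(b) One resolvent.* Let $\chi$ equal 0 for $\mu\le\omega$, equal 1 for $\mu\ge2\omega$, and be linear in $\mu$ in between. As a function of $\Delta_A$, it is $(\tau/\omega)$-Lipschitz in the Frobenius norm. On its support, $\|R(s)\|\le1/\omega$.

Both $1-\chi$ and $\nabla\chi$ vanish outside the exceptional event of part (a). Their contributions to the expectations below are at most $n^{O(1)}\Lambda^{O(1)}e^{-\sqrt n}$, and are denoted by "negl".

Write $\xi\approx\xi'$ if $\mathbb E|\xi-\xi'|^2\le\Lambda^{O(1)}/n$. For unit vectors $a,b$, the functions $\chi a^*Rb$ and $\chi\mathcal K$ are $\tau\Lambda^{O(1)}$-Lipschitz. By the Gaussian Poincaré inequality, each is $\approx$ its mean.

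Let $\partial_{ij}$ denote differentiation in the $(i,j)$ entry of $\Delta_A$. Then

$$
R=\bar R+\tau\bar R\Delta_AR,\qquad\partial_{ij}R=\tau Re_ie_j^TR .
$$

Gaussian integration by parts gives

$$
\mathbb E[\chi R]=\bar R+\tau^2\bar R\,\mathbb E[\chi R^TR]+\text{negl}.
$$

Therefore

$$
\chi\,a^*Rb\approx a^*\bar Rb. \tag{A5}
$$

*(c) Two resolvents.* Write $R=R(s)$, $R'=R(s')$ and $\bar R=\bar R(s)$. Put

$$
J=\tau^2\,\mathrm{tr}\,R'^*\bar R,\qquad Y=RR'^*\bar R .
$$

Averaging (A5) over the diagonal entries gives $\chi J\approx q(s,s')$. Moreover $\mathcal K=J+\tau^3\,\mathrm{tr}(\Delta_AY)$, and

$$
\partial_{ij}Y_{ji}=\tau R_{ji}Y_{ji}+\tau(RR'^*)_{jj}(R'^*\bar R)_{ii}.
$$

Integration by parts now yields

$$
\mathbb E[\chi\mathcal K]=\mathbb E[\chi J]+\mathbb E[\chi\mathcal KJ]+\tau^4\,\mathbb E[\chi\,\mathrm{tr}\,R^TY]+\text{negl}.
$$

The third term has modulus at most $\Lambda^{O(1)}/n$, and $|\mathcal K|\le\omega^{-2}$ on the support of $\chi$. Hence

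$$
(1-q(s,s'))\,\mathbb E[\chi\mathcal K]\approx q(s,s').
$$

By the Cauchy–Schwarz inequality, $|1-q(s,s')|\ge t/4$. It follows that

$$
\chi\,\mathcal K(s,s')\approx\frac{q(s,s')}{1-q(s,s')} .
$$

*(d) Conclusion.* One has

$$
G-F=\bar C(R-\bar R)\bar B+\tau\bar CR\Delta_B+\tau\Delta_CRB .
$$

By (A5) and independence, every entry of $\chi(G-F)$ is $\approx0$. Chebyshev's inequality and a union bound over $\Lambda^{O(1)}$ entries and pairs of points give (A3) and (A4). ◇

**Lemma 5.** Let $s_1,\dots,s_N$ be distinct, with $N\ge c_0m^4(r+1)^3$ for a sufficiently large absolute constant $c_0$. Let $G_k=\tilde G_k+\tau\Omega_k$, where the $\tilde G_k$ are fixed and all entries of the $\Omega_k$ are independent standard complex Gaussians. With probability at least $1-e^{-r}$, there is a point $s_\circ$ among the $s_k$ such that

$$
\|\partial Q(s_\circ)\|_F\le c\,(r+1)^3\tau^{-2}\max_k|Q(s_k,G_k)|\qquad\text{for all }Q\in\mathcal P_r. \tag{A6}
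$$

*Proof.* Distinct monomials in the entries of $\Omega_k$ are orthogonal. Hence

$$
\mathbb E|Q(s_k,G_k)|^2\ge\tau^4\|\partial Q(s_k)\|_F^2 .
$$

Put $\alpha=1/(8(r+1))$. Call the index $k$ *bad* for $Q$ if

$$
|Q(s_k,G_k)|<u\,\tau^2\|\partial Q(s_k)\|_F .
$$

By Lemma 2, this has probability at most $\alpha$ when $u$ is a small absolute multiple of $\alpha^2$.

After squaring, badness is a quadratic inequality in the real coordinates of $Q$. There are at most $2(r+1)m^4$ of these coordinates. By Lemma 3 and the choice of $c_0$, with probability at least $1-e^{-r}$ every $Q$ has at most $3\alpha N$ bad indices.

Next, choose $r+1$ of the points so as to maximize the modulus of their Vandermonde determinant, and remove them. Repeat until $\lfloor(N-1)/(r+1)\rfloor\ge4\alpha N$ disjoint groups have been removed. Let $s_\circ$ be a remaining point.

By maximality, the Lagrange polynomials of each group have modulus at most one at $s_\circ$. So, for any $Q$, each group contains an index $k$ with

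$$
\|\partial Q(s_k)\|_F\ge\|\partial Q(s_\circ)\|_F/(r+1).
$$

There are more groups than bad indices, so one of these indices is not bad. This proves (A6). ◇

### Proof of Theorems 2 and 3

*Step 1: the scan reaches the edge.* By (3), at least half of the eigenvalues of $\bar A$ have real part in $[-2x_0,0]$. At least $n/4$ of these have imaginary part in $[0,M]$. So for some $y\in[0,M]$, at least $nx_0/(8M)$ of them have imaginary part in $[y,y+x_0]$.

Suppose that $\mathrm{Re}\,s=x_0$ and $\mathrm{Im}\,s\in[y+x_0,\,y+2x_0]$. Each of those eigenvalues is within $\sqrt{13}\,x_0$ of $s$. The squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues. Hence

$$
q(s)\ge\frac{\sigma^2}{104Mx_0}>1 .
$$

Thus at least $\lfloor x_0/d_y\rfloor\ge99MN/\rho^2$ rows of the grid have their left endpoint outside $\mathcal S$.

Assume (A3). The rightmost point of every row has $q\le1/4$, so it belongs to $\mathcal S$. One horizontal step changes $q$ by at most $2d_x/x_0^3=t/4$. If a visited point $s\in\mathcal S$ is not marked, then

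$$
\frac1{1-q(s)}<\frac1t+2\le\frac2t .
$$

So $q(s)<1-t/2$, and the next point also belongs to $\mathcal S$.

All visited points therefore lie in $\mathcal S$, and each of the rows found above receives a mark. At most $35M/\rho^2$ squares meet the grid, so S2 succeeds. The selected points depend only on $A$.

*Step 2: the selected points are nearly uncorrelated.* Let $s\ne s'$ be among the $2N$ points $s_k,\overline{s_k}$. Then $|s-s'|\ge d_y$, and both $sI-\bar A$ and $s'I-\bar A$ have norm at most $6M$. Since $q(s),q(s')\le1$, the resolvent identity gives

$$
\mathrm{Re}\,(1-q(s,s'))\ge\frac{\tau^2}2\|\bar R(s)-\bar R(s')\|_F^2\ge\frac{\sigma^2d_y^2}{2(6M)^4}.
$$

By (A3), $|\mathcal K(s,s')|\le K_1$. On the diagonal, the marking rule gives $\mathcal K(s,s)\ge1/t=2NK_1+2$. By diagonal dominance, the $2N\times2N$ matrix $[\mathcal K(s,s')]$ is at least $2I$.

Let $X$ be the block row formed by the $2N$ matrices $R(s)B$. Conditionally on $A$, the block of $X^*X$ indexed by $(s',s)$ has mean

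$$
\bar B^TR(s')^*R(s)\bar B+\mathcal K(s,s')I .
$$

The first terms form a positive semidefinite matrix, so the mean of $X^*X$ is at least $2I$. Each entry has conditional variance at most $\Lambda^{O(1)}/n$. Hence $X^*X\succeq I$, except with probability at most $1/\Lambda$.

*Step 3: weights exist.* Condition on such $A$ and $B$, and on $D$. Let $Y$ be the real block row formed by the matrices $\mathrm{Re}\,R(s_k)B$ and $\mathrm{Im}\,R(s_k)B$. The matrix $X$ equals $\sqrt2\,Y$ times a unitary matrix, so $Y^TY\succeq I/2$.

The rows of $\tau\Delta_CY$ are independent Gaussian vectors with covariance at least $\tau^2I/2$. Therefore, jointly in distribution,

$$
G(s_k)=\tilde G_k+\tau\Omega_k,\qquad k=1,\dots,N, \tag{A7}
$$

where the $\Omega_k$ are as in Lemma 5 and are independent of $(\tilde G_1,\dots,\tilde G_N)$. So (A6) holds, except with probability at most $e^{-r}\le1/\Lambda$.

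By (A6), the linear map $(Q(s_k,G(s_k)))_k\mapsto\partial Q(s_\circ)$ is well defined and has norm at most $c(r+1)^3\tau^{-2}$. Extend it by zero on the orthogonal complement of its domain. This extension is the least norm solution of (7). Thus S3 succeeds, with

$$
L\le cN(r+1)^3\tau^{-2}\le\Lambda^{O(1)}n .
$$

*Step 4: Theorem 1 applies.* Use $F$ as above, and take $\epsilon=\Lambda^{O(1)}n^{-1/2}$ from (A4). Hypothesis 1 follows from S2.

For $\mathrm{Re}\,s\ge x_0/2$ one has $\|F'(s)\|\le4M^2/x_0^2$. Hence, for $|s-s_\circ|\le2\rho$,

$$
\|F(s)-G(s_\circ)\|\le\frac{8M^2\rho}{x_0^2}+\epsilon=\frac1{32\kappa}+\epsilon\le\frac1{16\kappa}.
$$

Except with probability at most $1/\Lambda$, one has $\|D\|\le M+\Lambda$. Hypothesis 2 then holds with $\beta=\Lambda^{O(1)}$.

Finally, $2^{-r}\le n^{-2}$. The left side of hypothesis 3 is therefore at most $\Lambda^{O(1)}n^{-1/2}\le1$.

*Step 5: the true matrix satisfies $\|\Phi_\theta\|\le\kappa$.* Translating $Z$ preserves $\mathcal P_r$ and leaves $\partial Q$ unchanged. So the solution set of (7), and with it the choice of $s_\circ$, does not depend on $D$. Condition on $A,B,C$.

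The case $P(\theta)=0$ is trivial. Otherwise let $P(\theta)=U\Sigma V^T$ be a compact singular value decomposition. Then

$$
\Phi_\theta=US^{-1}V^T,\qquad S=\Sigma^{-1}-V^TG_{zv}(s_\circ)U .
$$

The matrix $S$ is a fixed complex matrix plus independent real Gaussian entries of variance $\sigma^2/m$.

Fix a column of $S$, and take a unit vector orthogonal to the other columns. Its real or imaginary part has norm at least $1/\sqrt2$. So the distance from the fixed column to the span of the others is at most $u$ with probability at most $2u\sqrt m/\sigma$.

Take $u=\sigma/(2m^{3/2}\Lambda)$. The rows of $S^{-1}$ have norms equal to the reciprocals of these distances. Hence, except with probability at most $1/\Lambda$,

$$
\|\Phi_\theta\|\le\sqrt m/u=2m^2\Lambda/\sigma\le\kappa .
$$

The failure probabilities so far add up to at most $6/\Lambda$.

In part 2 of Theorem 3, $F=\bar G$, and this probabilistic argument is unnecessary. Since $M^2\epsilon\le1/2$, every admissible $\theta$ satisfies $\|\Phi_\theta\|\le2M^2\le\kappa$.

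The matrix $I-P(\theta)D_{zv}$ is invertible almost surely in the first case, and by letting $s\to\infty$ in the second. The proof of Theorem 1 shows that each $I-P(\theta)G_{zv}(s_k)$ is invertible. The identity

$$
\det(sI-A(\theta))\det(I-P(\theta)D_{zv})=\det(sI-A)\det(I-P(\theta)G_{zv}(s)) \tag{A8}
$$

then shows that the RTIM is defined.

*Step 6: convergence.* By (8),

$$
\Phi^{[j+1]}-\Phi_\theta=\mathcal E(\Phi_\theta)-\mathcal E(\Phi^{[j]})+\sum_kW_k(\hat\gamma_k-\gamma_k).
$$

For $\eta\le n^{-2}$ one has $L\eta\le\kappa/2$. By Theorem 1 and induction, all iterates stay within $\kappa$ of $\Phi_\theta$, and

$$
\|\Phi^{[j]}-\Phi_\theta\|\le2^{-j}\kappa+2L\eta\le\Lambda^{O(1)}n\,(2^{-j}+\eta).
$$

Write $G_\circ=G_{zv}(s_\circ)$ and $P=P(\theta)$. Then

$$
P^{[j]}-P=(I+\Phi^{[j]}G_\circ)^{-1}(\Phi^{[j]}-\Phi_\theta)(I-G_\circ P).
$$

Also $(I+\Phi_\theta G_\circ)^{-1}=I-PG_\circ$ has norm at most $1+M\beta$. When $2^{-j}+\eta\le n^{-2}$, the first factor above therefore exists and has norm at most $2(1+M\beta)$. This proves (10), and hence the convergence claims of both theorems.

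*Step 7: global uniqueness.* Let $\nu=N(m_v+1)(m_z+1)$. By (A7), the tuple $(G(s_k))_k$ has a conditional density on $\mathbb C^\nu$.

For a fixed $P'\ne P$, equality of the two closed loop values at $s_k$ is a nontrivial rational equation in $G(s_k)$. This is seen by setting its $zv$ block to zero. The $N$ equations involve disjoint sets of variables, so their common solutions have complex dimension at most $\nu-N$.

As $P'$ varies, these solutions form a constructible set of dimension at most $\nu-N+m_vm_z<\nu$. This set has probability zero. By (A8), the equations are defined for every $P'$ that has an RTIM. This proves uniqueness.

*Step 8: cost.* The grid has $\Lambda^{O(1)}\le n$ points, and each costs $O(n^3)$ operations. The linear systems in S3 cost $\Lambda^{O(1)}$ operations. One iteration solves $N$ linear systems of order less than $m$. ◇

## Appendix II: Design Constants

Here $c_0$ is the constant of Lemma 5 and $c_1$ is that of Theorem 2. Each quantity is defined in terms of earlier ones.

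$$
\Lambda=n^{1/c_1},\qquad\kappa=2\Lambda^4,\qquad r=\lceil2\log_2n\rceil,\qquad N=\lceil c_0m^4(r+1)^3\rceil,
$$

$$
x_0=\frac{\sigma^2}{200M},\qquad\rho=\frac{x_0^2}{256M^2\kappa},\qquad d_y=\frac{x_0\rho^2}{100MN},
$$

$$
K_1=1+\frac{2(6M)^4}{\sigma^2d_y^2},\qquad t=\frac1{2NK_1+2},\qquad d_x=\frac{t\,x_0^3}8 .
$$
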